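\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{Proving Exponential Annealing Speedup via a Moving Ceiling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Obermeyer, Glidden and Jonas that annealing reduces inference time from exponential to linear in the data size $N$, in a two-mode model with energy gap $\gamma N$ and barrier $\delta N$.
We do not solve the annealed dynamics.
Comparing two slopes shows that the mass of the wrong mode never reaches the ceiling $\max\{2e^{-\beta\gamma N},\epsilon\}$, where $\beta$ is inverse temperature and $\epsilon$ is the error tolerance.
The resulting schedule length $2\gamma N(2/\epsilon)^{\delta/\gamma}$ removes a factor $\log(1/\epsilon)$ from the original bound, and has the best possible order in $N$ and $\epsilon$ for the linear schedule.
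\end{abstract}

\section{Introduction}

Annealing is a standard remedy for Markov chains that become trapped in a minor mode of a posterior.
Such traps deepen as data accumulate, since energy barriers often grow in proportion to the number $N$ of datapoints.
Obermeyer, Glidden and Jonas \cite{ogj} introduced subsample annealing for this situation.
Their main theoretical result \cite[Theorem~4]{ogj} is that, in a two-mode model, a linear annealing schedule cuts inference time from exponential in $N$ to linear in $N$.

Their proof solves the dynamics and then estimates the solution.
It makes a doubly exponential change of time, writes the final state as an integral, inverts the time change, bounds a difference of sigmoids, and splits the integral.
A further large-$N$ step brings the answer to its stated form.

This paper replaces all of those steps with one comparison of slopes.
We draw a \emph{ceiling} at roughly twice the equilibrium mass of the wrong mode, and let it level off at the error tolerance.
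Mass at the height of the ceiling would drain away faster than the ceiling descends, so the ceiling is never reached.
The argument takes a few lines, needs no integral or auxiliary lemma, and gives a sharper bound.

Section~\ref{sec:model} sets up the model.
Section~\ref{sec:analysis} states the speedup and a matching lower bound, and explains why we do not reprove the other theorem of \cite{ogj}, on an urn model.
Section~\ref{sec:related} discusses earlier work.
The complete proof of the speedup opens Appendix~\ref{appendix:global}.

\section{Inference via Annealing}
\label{sec:model}

We work in the setting of \cite[section~3.3]{ogj}.

\subsection{The Two-Mode Model}

Fix $\gamma,\delta>0$.
The system has a \emph{right} mode of energy $0$ and a \emph{wrong} mode of energy $\gamma N$.
At inverse temperature $\beta$ it climbs the barrier between them at rate $u$, and then lands in the wrong mode with the equilibrium probability $q$, where
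\[
  u = e^{-\beta\delta N},
  \qquad
  q = \frac 1 {1+e^{\beta\gamma N}} < e^{-\beta\gamma N}.
\]
Let $y(t)\in[0,1]$ be the probability of the wrong mode at time $t$.
Mass enters this mode at rate $uq(1-y)$ and leaves at rate $u(1-q)y$, so
\begin{equation}
\label{eqn:dynamics}
  \dot y = u\,(q-y).
\end{equation}
In the variable $x=1-y$ this is the equation studied in \cite{ogj}.

\subsection{Annealing Schedules}

Inference runs over $0\le t\le T$ from an arbitrary $y(0)\in[0,1]$.
\emph{Cold inference} keeps $\beta=1$, and \emph{annealing} uses $\beta=t/T$.
The true posterior gives the wrong mode mass $q_1=1/(1+e^{\gamma N})$, so the total variation distance of the output from the posterior is
\[
  \mathrm{TVD}=|y(T)-q_1|.
\]
Theorem~4 of \cite{ogj} asserts that, for $N\gg\log(2/\epsilon)/\gamma$, the two schedules achieve $\mathrm{TVD}<\epsilon$ in times
\begin{equation}
\label{eqn:original}
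  T_{\text{cold}} = O\left(e^{\delta N}\log(1/\epsilon)\right),
  \qquad
  T_{\text{anneal}} = O\left(N\delta\log(1/\epsilon)\,(1/\epsilon)^{\delta/\gamma}\right).
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}

We first describe the mechanism, and then state the bounds.

\subsection{Ceiling Interpretation}

During annealing two rates compete.
The Boltzmann weight $e^{-\beta\gamma N}$ of the wrong mode decays at the constant relative rate $\gamma N/T$, while the system relaxes at the decreasing rate $u$.
The system has to keep up only until that weight has fallen to $\epsilon/2$, and until then $u\ge(\epsilon/2)^{\delta/\gamma}$.
Afterwards it may freeze without harm.
The ceiling
\[
  w=\max\{2e^{-\beta\gamma N},\,\epsilon\}
\]
has a falling part for the first stage and a flat part for the second.

\subsection{Exponential Global Speedup}

\begin{theorem}
\label{thm:global}
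Let $\gamma,\delta>0$, $\epsilon\in(0,1)$ and $N\ge\log(2/\epsilon)/\gamma$.
From every initial state, $\mathrm{TVD}<\epsilon$ holds
(a) for cold inference whenever
\[
  T\ge e^{\delta N}\log(1/\epsilon),
\]
and (b) for annealing whenever
\[
  T\ge 2\gamma N\,(2/\epsilon)^{\delta/\gamma}.
\]
\end{theorem}
\noindent(proved in Appendix~\ref{appendix:global})

Thus we obtain \eqref{eqn:original} with the hypothesis ``$\gg$'' relaxed to ``$\ge$'', and with no logarithm in the annealing time.
Explicitly, for $\epsilon\le 3/4$ the threshold in (b) is at most $C N\delta\log(1/\epsilon)(1/\epsilon)^{\delta/\gamma}$ with $C=7(\gamma/\delta)2^{\delta/\gamma}$.
The constant in \cite{ogj} also depends on $\delta/\gamma$, since the proof there ends with a multiple of $N\delta\log(2/\epsilon)(2/\epsilon)^{\delta/\gamma}$.
Two remarks in Appendix~\ref{appendix:global} cover readings of \eqref{eqn:original} that go beyond that proof: an absolute constant, and the limit $\epsilon\to1$.

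For fixed $\gamma$ and $\delta$, only the constants in Theorem~\ref{thm:global} can be improved.

\begin{theorem}
\label{thm:lower}
In the setting of Theorem~\ref{thm:global}, let $\epsilon\le1/9$ and $y(0)\ge1/2$.
Then $\mathrm{TVD}<\epsilon$ forces
(a) $T\ge e^{\delta N}\log\frac1{3\epsilon}$ for cold inference, and
(b) $T\ge\delta N\left(\frac1{9\epsilon}\right)^{\delta/\gamma}$ for annealing.
\end{theorem}
\noindent(proved in Appendix~\ref{appendix:global})

Thus the annealing time is $\Theta(N\epsilon^{-\delta/\gamma})$, and cold inference is exponentially slower even from a uniform start.

\subsection{Limits of Quadratic Local Mixing}
\label{sec:analysis-local}

The other theorem of that paper \cite[Theorem~2]{ogj} concerns a separate model, and is not used in the proof of the exponential speedup.
Each of $N$ balls comes from the left urn with probability $p$, and otherwise from the right urn.
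Each urn produces red or blue balls, with its own $\mathrm{Beta}(\alpha,\alpha)$ probability of red.
The colors are observed, and a collapsed Gibbs step resamples the urn of one uniformly chosen ball.
For any fixed $\alpha$, $p$ and color ratio, that theorem claims times $O(N^2\log(1/\epsilon))$ for cold inference and $O(N\log(1/\epsilon))$ for subsample annealing.
With mixing time understood as usual, from the worst initial state, it fails in this generality.

\begin{theorem}
\label{thm:local}
Take $\alpha=p=1/2$ and equally many red and blue balls.
The Gibbs sampler needs $\Omega(N^2\log N)$ steps, from its worst initial state, to come within total variation distance $1/4$ of the posterior.
\end{theorem}
\noindent(proved in Appendix~\ref{appendix:local})

Thus the cold bound for the urn model needs a restriction on the parameters or on the initialization.
We make no claim about the annealing bound for that model.

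\section{Related Work}
\label{sec:related}

The model and the bounds \eqref{eqn:original} are due to Obermeyer, Glidden and Jonas \cite{ogj}, whose proof is the only earlier one of that statement known to us.
Their estimate also singles out the temperature at which the Boltzmann weight equals $\epsilon/2$.

The picture of a two-level system that follows equilibrium and then freezes is older.
Huse and Fisher \cite{huse} use it to estimate residual energies after slow cooling, and Brey and Prados \cite{brey} derive asymptotic residual populations for a family of cooling laws.
The exponent $\delta/\gamma$ is not new either.
It is the two-state case of the \emph{difficulty} of a landscape, which Catoni \cite{catoni} shows by large deviation estimates to govern the optimal convergence rate of annealing.

Differential inequalities are a classical tool in this area.
Holley and Stroock \cite{holley} use them, with spectral gap and Sobolev estimates, to control the density of the annealed law relative to equilibrium.
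Tanaka \cite{tanaka} describes annealing as the pursuit of a moving target, and compares the two speeds in a local linear approximation.
Our ceiling is an exact one-sided comparison in the same spirit.
The first-contact argument is the textbook method of upper solutions \cite{walter}; what we add is the choice of $w$.

More recently, Huang, Mohanty, Rajaraman and Wu \cite{huang} analyze annealing through weak Poincar\'e inequalities, and He, Jiang, Lei, Wang and Zhang \cite{he} through discrete optimal transport.
Both frameworks allow a small amount of mass to be abandoned, as the flat part of our ceiling does.
They reach far more general chains, and need correspondingly more machinery.

\section{Discussion}

The proof of Theorem~\ref{thm:global}(b) needs only an upper bound on $q$ and a lower bound on the jump rate.
It therefore still applies when $u$ in \eqref{eqn:dynamics} is replaced by any larger continuous rate.
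Within the two-mode model, this justifies the remark in \cite{ogj} that the faster dynamics obtained by subsampling preserve the speedup.

As in \cite{ogj}, the reduction of a clustering posterior to two states is a modeling assumption.
A theorem about subsample annealing on a full mixture model would also have to control mixing within each mode and the effect of exchanging datapoints.
We have not addressed either question.

\appendix

\section{Proofs for the two-mode model}
\label{appendix:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(a) At $\beta=1$ the coefficients of \eqref{eqn:dynamics} are constant, so $\mathrm{TVD}=|y(0)-q_1|\exp(-Te^{-\delta N})<\epsilon$.

(b) Let $w=\max\{2e^{-\beta\gamma N},\epsilon\}$, and write $\dot w$ for its left derivative in $t$.
Then $q<w/2$, and $w(T)=\epsilon$ by the assumption on $N$.
Also $\dot w\ge-uw/2$: on the flat part $\dot w=0$, and on the falling part, corner included,
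\[
  -\frac{\dot w}{w}
  = \frac{\gamma N}{T}
  \le \frac12\Big(\frac\epsilon2\Big)^{\delta/\gamma}
  \le \frac12\Big(\frac w2\Big)^{\delta/\gamma}
  = \frac u2.
\]
Now $y(0)\le1<w(0)$.
If $y$ ever reached $w$, then at the first such time we would have $\dot y\ge\dot w$, whereas
\[
  \dot y = u\,(q-w) < -uw/2 \le \dot w.
\]
Hence $y(T)<w(T)=\epsilon$.
Both $y(T)$ and $q_1$ lie in $[0,\epsilon)$, so $\mathrm{TVD}<\epsilon$.
\end{proof}

\paragraph{Remark (an absolute constant).}
Put $\ell=\log(1/\epsilon)$, $g=\min\{\gamma,\delta\ell\}$ and $c=1+g/\delta$, and use instead the ceiling $w=\max\{ce^{-\beta gN},\epsilon\}$.
Since $\log c\le g/\delta$, it ends at $\epsilon$ when $N\ge\ell/\gamma+2/\delta$.
At a first contact $\dot y<-\frac g{g+\delta}uw$, and on the falling part $u\ge(\epsilon/c)^{\delta/g}\ge\epsilon^{\delta/g}/e$.
So the same contradiction arises when $T\ge eN(g+\delta)\epsilon^{-\delta/g}$, and in particular when
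\[
  T\ge e^2N\delta\log(e/\epsilon)\,(1/\epsilon)^{\delta/\gamma}.
\]

\paragraph{Remark ($\epsilon$ near 1).}
The form \eqref{eqn:original} also holds for $3/4<\epsilon<1$, where $\log(1/\epsilon)$ can be arbitrarily small.
Since $q\le1/2$, we have $y(T)\le(1+e^{-U})/2$, where $U=\int_0^Tu\,dt\ge T(1-2^{-\delta/\gamma})/(\delta N)$.
Hence $T\ge3N\delta\log(1/\epsilon)/(1-2^{-\delta/\gamma})$ gives $y(T)\le(1+\epsilon^3)/2<\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Recall that $q_1<\epsilon/2$.
Part (a) follows from the formula for the cold TVD above, because $y(0)-q_1>1/3$.

For (b), $q$ decreases from $1/2$, so $\frac d{dt}(y-q)\ge-u(y-q)$ and $y\ge q$ throughout.
Choose $t_0\in[0,T]$ with $e^{-\gamma Nt_0/T}=9\epsilon$.
Then $y(t_0)\ge q(t_0)\ge9\epsilon/2$.
Since $\dot y\ge-uy$,
\[
  \frac{3\epsilon}2 > y(T)
  \ge \frac{9\epsilon}2\exp\left(-\int_{t_0}^Tu\,dt\right)
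  \ge \frac{9\epsilon}2\exp\left(-\frac T{\delta N}(9\epsilon)^{\delta/\gamma}\right).
\]
Therefore $T(9\epsilon)^{\delta/\gamma}/(\delta N)>\log3>1$.
\end{proof}

\section{Proof for the urn model}
\label{appendix:local}

We use the standard spectral lower bound on mixing time \cite[Chapters~12--13]{levin}.
For a finite, irreducible, aperiodic chain reversible with respect to $\pi$, and any nonconstant function $f$,
\begin{equation}
\label{eqn:spectral}
  t_{\text{mix}}(1/4)\ge\left(\frac{\operatorname{Var}_\pi f}{\mathcal E(f)}-1\right)\log2,
  \qquad
  \mathcal E(f)=\tfrac12\,\mathbb E_\pi\big[(f(X_1)-f(X_0))^2\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $N=2m$ be large, and let $a$ and $b$ count the red and blue balls in the left urn.
These counts form an irreducible, aperiodic, reversible chain on $\{0,\dots,m\}^2$.
Integrating out the beta priors shows that its stationary law $\pi$ is proportional to
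\[
  W(a,b)=B(a+b)\,h(a)\,h(b)\,h(m-a)\,h(m-b),
\]
where $B(k)=2^{-N}\binom Nk$ and $h(j)=\Gamma(j+\frac12)/j!=\Theta\big((j+1)^{-1/2}\big)$.
Write $k=a+b$.

By Chebyshev's inequality, the values of $k$ with $|k-m|\le\sqrt m$ carry at least half the mass of $B$.
For such $k$ and for $\sqrt m\le a\le m/2$, the count $b=k-a$ lies in $[0,m]$ and satisfies $m-b\le2a$.
The four factors $h$ then have product $\Omega(1/(ma))$.
Summing over $a$ and $k$, the total weight is $\Omega((\log m)/m)$.

Next consider the strip $S=\{|a-b|\le m/2\}$.
Its states with $|k-m|\le m/4$ have $a,b\in[m/8,7m/8]$, so there $W=O(B(k)/m^2)$.
The remaining values of $k$ have $B$-mass at most $2e^{-m/16}$ by Hoeffding's inequality, and $h$ is bounded.
There are at most $m+1$ states for each $k$, so $S$ has weight $O(1/m)$.
Hence $\pi(S)=O(1/\log m)$.

Let $f$ be $4(a-b)/m$ truncated to $[-1,1]$.
It has mean zero by red--blue symmetry, and $|f|=1$ outside $S$, so $\operatorname{Var}_\pi f\ge1-\pi(S)$.
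A Gibbs step changes $a-b$ by at most $1$.
It therefore changes $f$ by at most $4/m$, and not at all if it starts outside $S$.
Thus $\mathcal E(f)\le8\pi(S)/m^2$, and \eqref{eqn:spectral} gives $t_{\text{mix}}(1/4)=\Omega(N^2\log N)$.
\end{proof}

\end{document}
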